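\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\lr}[1]{\langle\!\langle #1\rangle\!\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mean}{mean}

\title{Exact minimax risk and sharp threshold for the synchronization of rotations on the square lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

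\begin{document}
\maketitle

\begin{abstract}
We determine the small-noise minimax risk for estimating the relative rotation of two sites $x,y\in\Z^2$ from Gaussian measurements on the edges. For $SO(p)$, $p\geq3$, and noise level $\sigma\to0$, the squared-error risk is
\[
p\Big(1-(1-s)_+^{\frac{4(p-1)}{3(p-2)}}\Big)+o(1),\qquad s=\frac{3(p-2)}{8\pi}\,\sigma^2\log|x-y|.
\]
In particular, estimation breaks down at a sharp threshold. For every compact connected simple Lie group we show that the posterior is asymptotically a heat kernel, which gives the minimax risk for all continuous invariant losses. The lower bound iterates an equivariant van Trees argument over scales, and a multiscale least squares estimator attains it.
\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Motivation}
Wahl \cite{W1,W2} developed van Trees inequalities for statistical models with a group action and obtained from them sharp lower bounds for eigenspaces. In these bounds the Fisher information of the model enters unchanged, and the group contributes an additional term. As a further setting for such inequalities, \cite[Section 3.2]{W1} points to group synchronization. We show that for synchronization in the plane, equivariance has a stronger effect. Noncommutativity removes a fixed amount of Fisher information at every scale, and this loss determines the minimax risk.

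In group synchronization one estimates group elements attached to the vertices of a graph from noisy observations of their ratios along the edges. Boumal, Singer, Absil and Blondel \cite{BSAB} derived Cram\'er-Rao bounds for small errors in terms of effective resistances. Gao and Zhang \cite{GZ} found the exact minimax risk on Erd\H{o}s-R\'enyi graphs. For the lattice $\Z^d$, Abbe, Massouli\'e, Montanari, Sly and Srivastava \cite{AMMSS} proved that, under small noise, arbitrarily distant sites can be synchronized if $d\geq3$, and that this is impossible for $SO(2)$ if $d=2$. Garban and Spencer \cite{GS} used their method to prove symmetry breaking for the posterior, which is a disordered spin system on the Nishimori line. These results do not say how far, or how accurately, rotations can be synchronized in the plane. Nahum and Jacobsen \cite{NJ} note that the planar problem depends on the beta function of a replica sigma model.

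For spin systems without disorder, Polyakov \cite{Pol} predicted that noncommutativity produces a finite correlation length in the plane. This was recently proved for the $O(n)$ models \cite{OAI1,DHY}, and exact mass asymptotics for $n=4$ are given in \cite{OAI2}. Those results concern ferromagnetic interactions, whereas a posterior has random and frustrated interactions.

We solve the planar estimation problem in the small-noise limit. To our knowledge, neither the lower nor the upper bound below was known.

\subsection{Main minimax theorem}
Let $G$ be a closed connected subgroup of $SO(p)$. For an unknown $g\in G^{\Z^2}$ we observe, on each nearest-neighbour edge $(z,z')$,
\begin{equation}\label{model}
Y_{zz'}=g_zg_{z'}^{-1}+\sigma W_{zz'},\qquad Y_{z'z}=Y_{zz'}^T.
\end{equation}
The $p\times p$ matrices $W_{zz'}$ have independent standard Gaussian entries and are independent for different edges. Expectation in this model is denoted by $\E_g$. For two sites $x\neq y$, the parameter of interest is $\theta=g_xg_y^{-1}$. We write $|\cdot|$ for Euclidean and Hilbert-Schmidt norms, and we allow estimators to be randomized.

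\begin{thm}\label{thm1}
Let $G=SO(p)$ with $p\geq3$ fixed, and put $s=\frac{3(p-2)}{8\pi}\sigma^2\log|x-y|$. Then, as $\sigma\to0$, uniformly in $x\neq y$,
\[
\inf_{\tilde\theta}\sup_{g}\E_g|\tilde\theta-\theta|^2=p\Big(1-(1-s)_+^{\frac{4(p-1)}{3(p-2)}}\Big)+o(1),
\]
where the infimum runs over all $\R^{p\times p}$-valued estimators.
\end{thm}

Our estimator only uses edges within distance $C|x-y|$ of $x$, so the result also holds on any finite part of the lattice containing these edges. Theorem \ref{thm1} follows from a limit theorem for the posterior, stated in Section \ref{secBayes}.

\subsection{Examples and discussion}
The zero estimator has risk $p$. Theorem \ref{thm1} therefore locates the distance at which the data become useless.

\begin{corollary}\label{cor1}
Let $G=SO(p)$, $p\geq 3$, and $\varepsilon\in(0,1)$. As $\sigma\to0$, the minimax risk stays bounded away from $p$ if
\[
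|x-y|\leq\exp\Big(\frac{8\pi(1-\varepsilon)}{3(p-2)\sigma^2}\Big),
\quad\text{and tends to $p$ if}\quad
|x-y|\geq\exp\Big(\frac{8\pi}{3(p-2)\sigma^2}\Big).
\]
\end{corollary}

The effective resistance between $x$ and $y$ is $\pi^{-1}\log|x-y|+O(1)$, so the Cram\'er-Rao bound suggests the risk $\dim(G)\,\sigma^2\pi^{-1}\log|x-y|$. This is the tangent at $s=0$ of the curve in Theorem \ref{thm1}.

In the next example a subspace, such as a principal subspace, is known in the frame at $y$ and has to be located in the frame at $x$.

\begin{corollary}\label{cor2}
In the setting of Theorem \ref{thm1}, let $P_0$ be an orthogonal projection of rank $d$. Then
\[
\inf_{\tilde P}\sup_g\E_g|\tilde P-\theta P_0\theta^T|^2=\frac{d(p-d)}{p}\Big(1-(1-s)_+^{\frac{8p}{3(p-2)}}\Big)+o(1).
\]
\end{corollary}

We also obtain the two-point function on the Nishimori line. For a finite box $\Lambda$, let $\langle\cdot\rangle_\Lambda$ be the Gibbs average over $h\in SO(p)^\Lambda$ with weight $\exp(\sigma^{-2}\sum\tr(h_z^T(I_p+\sigma W_{zz'})h_{z'}))$, the sum running over the edges of $\Lambda$.

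\begin{corollary}\label{cor3}
In the setting of Theorem \ref{thm1},
\[
\lim_{\Lambda\uparrow\Z^2}\E\big\langle\tr(h_xh_y^T)\big\rangle_\Lambda=p\,(1-s)_+^{\frac{4(p-1)}{3(p-2)}}+o(1).
\]
\end{corollary}

Several ideas in the proofs come from earlier work. Integration by parts against the uniform prior, with an equivariant test function, is the method of \cite{W2}. In statistical mechanics it is known as a local Ward identity \cite{AS}, and logarithmic test profiles are classical there \cite{MS}. Our information at scale $\ell$ is modelled on the subadditive quantities of stochastic homogenization \cite{AKM}. The estimator combines the block and path constructions of \cite{AMMSS} with an averaging operation in the spirit of Ba\l aban \cite{Bal}. The new steps are Propositions \ref{propLoss} and \ref{propStep}, which bound the loss of information per scale from opposite sides by the same constant.

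Our results are asymptotic, with $G$ fixed, and we give no rate of convergence. The width of the critical window around $s=1$ remains open, as does the corresponding problem on spheres and Grassmann manifolds.

\subsection{Main Bayesian limit theorem}\label{secBayes}
Let $\g$ be the Lie algebra of $G$, with the Hilbert-Schmidt inner product and an orthonormal basis $(L_a)$. Let $N_G$ be the normalizer of $G$ in $O(p)$.

\begin{assumption}\label{ass}
The group $G$ is not abelian, and every $N_G$-invariant bilinear form on $\g$ is a multiple of the inner product.
\end{assumption}

This holds whenever $\g$ is simple, and also for $SO(4)$. It is in force from now on. It implies $-\sum_a\ad(L_a)^2=\kappa\,\mathrm{Id}$ with $\kappa>0$. For $SO(p)$ we have $\kappa=p-2$. Put
\[
b=\frac{3\kappa}{8\pi},\qquad \tau(s)=\frac1{\pi b}\log\frac1{1-s}\quad(s<1),\qquad\tau(s)=\infty\quad(s\geq1).
\]
Let $\mu_\tau$ be the law at time $\tau$ of Brownian motion on $G$ started at $I_p$, with generator $\frac12\sum_aL_a^2$. Let $\mu_\infty$ be the Haar measure. By the \emph{Haar prior} we mean that the $g_z$ are independent and Haar distributed.

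\begin{thm}\label{thm2}
Let $\sigma\to0$ along a sequence, and let $x\neq y$ vary so that $b\sigma^2\log|x-y|\to s\in[0,\infty]$. Then there are $G$-valued estimators $\hat\theta$ with the following properties.
\begin{itemize}
\item[(i)] The law of $\hat\theta^{-1}\theta$ does not depend on $g$ and converges weakly to $\mu_{\tau(s)}$.
\item[(ii)] Under the Haar prior, the conditional law of $\hat\theta^{-1}\theta$ given $(Y,\hat\theta)$ converges weakly, in probability, to $\mu_{\tau(s)}$.
\end{itemize}
Consequently, for every continuous $f:G\to\R$,
\begin{equation}\label{allLosses}
\inf_{\tilde\theta}\sup_g\E_gf(\tilde\theta^{-1}\theta)\longrightarrow\min_{h_0\in G}\int_Gf(h_0h)\,d\mu_{\tau(s)}(h),
\end{equation}
where the infimum runs over all $G$-valued estimators.
\end{thm}

For $0<s<1$, the time $\tau(s)$ exceeds the Cram\'er-Rao variance $s/(\pi b)$ by the factor $s^{-1}\log\frac1{1-s}$.

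Let us derive the other statements from (i) and (ii). The upper bound in \eqref{allLosses} is attained by $\hat\theta h_0^{-1}$. For the lower bound, let $\nu$ be the conditional law in (ii). Every Bayes risk is at least the expectation of $\min_{h_0}\int f(h_0h)\,d\nu(h)$, and this is a bounded, weakly continuous function of $\nu$.

Next, let $\rho$ be an orthogonal representation whose derivative satisfies $-\sum_a\dot\rho(L_a)^2=c\,\mathrm{Id}$ with $c>0$. Then $\int\rho\,d\mu_{\tau(s)}=\lambda\,\mathrm{Id}$ with $\lambda=e^{-c\tau(s)/2}$. Consider the estimation of $\rho(\theta)\xi$ in squared norm, for a fixed vector $\xi$. By (i), the estimator $\lambda\rho(\hat\theta)\xi$ has constant risk, which tends to
\[
|\xi|^2(1-\lambda^2)=|\xi|^2\big(1-(1-s)_+^{8c/(3\kappa)}\big).
\]
By (ii), the Bayes risk $|\xi|^2-\E|\E[\rho(\theta)\xi\mid Y]|^2$ has the same limit. Left multiplication on $\R^{p\times p}$, with $\xi=I_p$ and $c=(p-1)/2$, gives Theorem \ref{thm1}. Conjugation on traceless symmetric matrices, with $\xi=P_0-(d/p)I_p$ and $c=p$, gives Corollary \ref{cor2}. Uniformity follows by passing to subsequences.

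Finally, the Gibbs measure in Corollary \ref{cor3} is distributed as the law of $(g_z^{-1}\tilde g_z)$, where $\tilde g$ is drawn from the posterior given the data $Y_\Lambda$ in $\Lambda$. Its averaged two-point function is thus $\E|\E[\theta\mid Y_\Lambda]|^2$, which tends to $\E|\E[\theta\mid Y]|^2$ by martingale convergence.

\subsection*{Outline}
Section \ref{secPrel} collects notation and auxiliary facts. Section \ref{secLower} proves the information inequality. Section \ref{secUpper} constructs the estimator and completes the proof of Theorem \ref{thm2}. Three deterministic lemmas are proved in the appendix.

\section{Preliminaries}\label{secPrel}
Constants $C$ depend only on $G$ unless stated otherwise. Constants $C_M$, and those implied by $O_M$, may also depend on a block size $M$. Edges $e=(z,z')$ point in the positive coordinate directions, and
\[
\nabla_ef=f_{z'}-f_z,\qquad\bar f_e=(f_z+f_{z'})/2.
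\]

\subsection{The group and its Lie algebra}
Let $\pr$ be the orthogonal projection of $\R^{p\times p}$ onto $\g$. It vanishes on symmetric matrices, so $\pr e^\xi=\xi+O(|\xi|^3)$ for $\xi\in\g$. For a nontrivial irreducible unitary representation $\rho$ of dimension $d_\rho$, define $c_\rho>0$ by $-\sum_a\dot\rho(L_a)^2=c_\rho\,\mathrm{Id}$. Since $\g$ is semisimple, $\tr\dot\rho(\xi)=0$.

A family of square-integrable $\g$-valued random variables is called \emph{invariant} if its joint law is preserved by conjugation with elements of $N_G$. Its members are centred, and by Assumption \ref{ass},
\[
\E\langle X,\xi\rangle\langle X',\xi'\rangle=\Cov(X,X')\langle\xi,\xi'\rangle,\qquad\Cov(X,X'):=\frac{\E\langle X,X'\rangle}{\dim\g}.
\]
We write $\Var X=\Cov(X,X)$. Let $(X_i)$ and $(X'_j)$ be independent invariant families whose covariance matrices have operator norms at most $I$ and $I'$. Since $\sum_{a,a'}|[L_a,L_{a'}]|^2=\kappa\dim\g$, we have
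\begin{equation}\label{bracket}
\Var\sum_{i,j}a_{ij}[X_i,X'_j]\leq\kappa II'\sum_{i,j}a_{ij}^2.
\end{equation}

\subsection{Scores and conditional expectations}
Put $\beta=\sigma^{-2}$. The matrices $\Xi_e=g_z^{-1}Y_eg_{z'}$ are independent copies of $I_p+\sigma W$. The variables $J_e=-\beta\pr\Xi_e$ are therefore independent and invariant, with $\Var J_e=\beta$. For finitely supported $\psi:\Z^2\to\R$, define the score
\[
S(\psi)=\sum_e(\nabla_e\psi)J_e.
\]
Under the Haar prior and for finite $V\subset\Z^2$, let $\Pi_V$ be the conditional expectation given $Y$ and $(g_z)_{z\notin V}$. Then
\begin{equation}\label{PiV}
\Pi_VF=\frac{\int FL\,dg_V}{\int L\,dg_V},\qquad L=\prod_{e\text{ meets }V}e^{\beta\tr\Xi_e}.
\end{equation}
By invariance of the Haar measure, $\Pi_V$ maps functions of $\Xi$ to functions of $\Xi$, and it commutes with simultaneous conjugation of the $\Xi_e$ by $N_G$.

\subsection{The Laplacian of a square}
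Let $B$ be a square of $M\times M$ vertices, with its inner edges. Let $\Gamma$ be the pseudo-inverse of the Laplacian $\nabla^*\nabla$ of $B$, and let $\Gamma_\partial$ be its submatrix indexed by one side of $B$. Let $P=\mathrm{Id}-\nabla\Gamma\nabla^*$ be the projection onto divergence-free edge functions. Let $(f_n)$ be the orthonormal cosine eigenfunctions with eigenvalues $\lambda_n>0$. Finally, let $F_n$ be the edge function equal to $\bar f_n$ on horizontal edges and to zero on vertical edges. Note that $|F_n|\leq1$.

\begin{lemma}\label{lemLap}
For $M\geq2$ the following hold.
\begin{itemize}
\item[(i)] $\|\Gamma\|_{\rm op}\leq CM^2$, $\ \tr\Gamma\leq CM^2\log M$, and $\tr\Gamma_\partial+\tr\Gamma_\partial^2\leq CM^2$.
\item[(ii)] $\sum_n\lambda_n^{-1}(1+|PF_n|^2)\leq M^2\big(\frac3{4\pi}\log M+C\big)$.
\item[(iii)] $\|P\|_{\ell^1\to\ell^1}\leq C\log M$.
\item[(iv)] Let $f$ be a matrix-valued function on $B$ with average $f_B$. The averages of $|f_z-f_B|$ over $B$ and over any side of $B$ are at most $CM^{-1}\sum_e|\nabla_ef|$.
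\end{itemize}
\end{lemma}

\section{Information inequalities across scales}\label{secLower}
Throughout this section we use the Haar prior and assume $\beta\geq4$.

\subsection{An equivariant integration by parts}
\begin{lemma}\label{lemWard}
Let $\rho$ be a nontrivial irreducible unitary representation, or the adjoint representation with $c_\rho=\kappa$. Let $F(g,Y)$ be square-integrable and continuous in $g$, and suppose that it depends on $g$ only through a finite set of sites $\mathcal K$. Suppose also that $F((g_zh)_z,Y)=\rho(h)^{-1}F(g,Y)$ for all $h\in G$. If $\psi$ vanishes outside $V$ and takes a constant value $\psi_{\mathcal K}$ on $\mathcal K$, then
\[
\Pi_V\big[\psi_{\mathcal K}\,c_\rho F+\dot\rho(S(\psi))F\big]=0.
\]
\end{lemma}
\begin{proof}
The numerator in \eqref{PiV} is unchanged by the substitution $g_z\mapsto g_ze^{t\psi_zL_a}$. Differentiating at $t=0$ gives
\[
\Pi_V\big[-\psi_{\mathcal K}\dot\rho(L_a)F+\langle S(\psi),L_a\rangle F\big]=0.
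\]
Apply $\dot\rho(L_a)$ and sum over $a$.
\end{proof}

We will use the following test functions.

\begin{lemma}\label{lemProf}
Let $t\geq3$ and let $n\in\R^2$ be a unit vector. There are smooth even functions $\psi_0,\psi_1,\psi_2$ on $\R^2$ which equal $1,n_1,n_2$ for $|z|\leq\beta$ and vanish for $|z|\geq\beta e^t$. Their derivatives of order $j=1,2$ are bounded by $C/(t|z|^j)$, and
\[
\sum_{i\in\Z^2}|\nabla\psi_0(i)|^2\leq\frac{2\pi}t+\frac C{t^2},\qquad
\frac12\sum_{i\in\Z^2}\sum_{\mu,\nu=1}^2(\partial_\mu\psi_\nu+\partial_\nu\psi_\mu)^2(i)\leq\frac{8\pi}{3t}+\frac C{t^2}.
\]
\end{lemma}

\subsection{The loss of Fisher information}
Fix an integer $\ell\geq1$. For $i\in\Z^2$, consider the cell $Q_i=\ell i+\{0,\dots,\ell\}^2$ with interior $Q_i^\circ=\ell i+\{1,\dots,\ell-1\}^2$. We say that $Q_i$ owns the edges whose initial vertex lies in $\ell i+\{0,\dots,\ell-1\}^2$. Each edge has exactly one owner, and $Q_i$ owns every edge that meets $Q_i^\circ$. For $\mu=1,2$, define
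\[
T_i^\mu=\Pi_{Q_i^\circ}\Big[\frac1\ell\sum_eJ_e\Big],
\]
where $e$ runs over the edges in direction $\mu$ owned by $Q_i$. The pair $T_i=(T_i^1,T_i^2)$ is a function of the $\Xi_e$ owned by $Q_i$. These pairs are therefore independent, identically distributed and invariant. Each $T_i^\mu$ satisfies the hypothesis of Lemma \ref{lemWard} for the adjoint representation, with $\mathcal K=Q_i$.

Let $\II(\ell)$ be the largest eigenvalue of $(\Cov(T_0^\mu,T_0^\nu))_{\mu,\nu}$. This is the Fisher information that a cell carries about a linear twist of its boundary values when its interior values are unknown. Clearly $\II(1)=\beta$.

Let $\psi$ be smooth with compact support. Let $V_0$ be a finite union of cell interiors that includes those of all cells on which $\psi(\cdot/\ell)$ is not constant. The integral \eqref{PiV} factorizes over cells, so Taylor's formula gives
\begin{equation}\label{coarseScore}
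\begin{gathered}
\Pi_{V_0}S(\psi(\cdot/\ell))=\sum_j\Big(\sum_\nu\partial_\nu\psi(j)T_j^\nu+R_j\Big),\\
\Var R_j\leq C\beta\sup_{j+[0,1]^2}|\nabla^2\psi|^2.
\end{gathered}
\end{equation}
Here $R_j$ is an invariant function of the $\Xi_e$ owned by $Q_j$.

\begin{proposition}\label{propLoss}
Suppose that $\II(\ell)\leq I$ with $1\leq I\leq\beta$. Then, for $3\leq t\leq\beta$ and every integer $m\geq\beta^2e^t$,
\[
\II(m\ell)\leq I-bt+\frac{(bt)^2}{I}+C.
\]
\end{proposition}
\begin{proof}
Let $V$ be the interior of $\{0,\dots,m\ell\}^2$. This square consists of the cells $Q_i$ with $i\in\{0,\dots,m-1\}^2$, and we let $V_0$ be the union of their interiors. Since $\Pi_V=\Pi_V\Pi_{V_0}$, we have to bound
\[
m^{-2}\Var\Big(\Pi_V\sum_in\cdot T_i\Big)
\]
for each unit vector $n\in\R^2$.

Let $\Lambda$ be the set of indices $i$ at distance more than $\beta e^t+2$ from the boundary of $[0,m]^2$. At most $Cm^2/\beta$ indices lie outside $\Lambda$. For $i\in\Lambda$, apply Lemma \ref{lemWard} to $F=T_i^\mu$ and the function $\psi_\mu(\cdot/\ell-i)$ from Lemma \ref{lemProf}. Sum over $\mu$, and insert \eqref{coarseScore}, which is allowed because $\Pi_{V_0}T_i=T_i$. We obtain $\Pi_V[\kappa\,n\cdot T_i+\Theta_i]=0$, where
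\[
\Theta_i=\sum_{j\neq i}\sum_{\mu,\nu}\partial_\nu\psi_\mu(j-i)[T_j^\nu,T_i^\mu]+\sum_{j\neq i}\sum_\mu[R_{ji}^\mu,T_i^\mu].
\]
Conditional expectation does not increase the variance, and the $\Theta_i$ are orthogonal to all $T_j$. Hence, for every $\alpha\in\R$,
\begin{align}
\Var\Big(\Pi_V\sum_in\cdot T_i\Big)&\leq\Var\Big(\sum_in\cdot T_i-\frac\alpha\kappa\sum_{i\in\Lambda}(\kappa\,n\cdot T_i+\Theta_i)\Big)\nonumber\\
&\leq m^2\big((1-\alpha)^2I+C\big)+\frac{\alpha^2}{\kappa^2}\Var\sum_{i\in\Lambda}\Theta_i.\label{varBound}
\end{align}

In $\sum_{i\in\Lambda}\Theta_i$, terms belonging to different unordered pairs $\{i,j\}$ are orthogonal. If both indices are in $\Lambda$, the two main terms of the pair combine to
\[
\sum_{\mu,\nu}(\partial_\nu\psi_\mu+\partial_\mu\psi_\nu)(j-i)\,[T_j^\nu,T_i^\mu],
\]
because the first derivatives are odd and the bracket is antisymmetric. By \eqref{bracket} and Lemma \ref{lemProf}, these pairs contribute at most $m^2\kappa I^2(\frac{8\pi}{3t}+\frac C{t^2})$ to the variance. The main terms of pairs with only one index in $\Lambda$ contribute at most $Cm^2I^2/(\beta t)$. By \eqref{coarseScore}, the sum of the remainder terms has variance at most
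\[
Cm^2I\beta t^{-2}\sum_{|j|\geq\beta-2}|j|^{-4}\leq Cm^2I^2t^{-3}.
\]
The triangle inequality in $L^2$ now gives
\[
\Var\sum_{i\in\Lambda}\Theta_i\leq m^2\kappa I^2\frac{8\pi}{3t}\Big(1+\frac Ct\Big)=\frac{m^2\kappa^2I^2}{bt}\Big(1+\frac Ct\Big).
\]
Insert this into \eqref{varBound} and take $\alpha=bt/I$.
\end{proof}

\subsection{A multiscale van Trees inequality}
\begin{proposition}\label{propLower}
In the setting of Theorem \ref{thm2}, every nontrivial irreducible unitary representation $\rho$ satisfies
\[
\limsup\ d_\rho^{-1}\,\E\big|\E[\rho(\theta)\mid Y]\big|^2\leq e^{-c_\rho\tau(s)}.
\]
\end{proposition}
\begin{proof}
We may assume $s>0$. Fix $0<s'<\min(s,1)$ and put
\[
t=\sqrt\beta,\qquad m=\lceil\beta^2e^t\rceil,\qquad N=\lfloor s'\sqrt\beta/b\rfloor.
\]
For large $\beta$, induction with Proposition \ref{propLoss} gives
\[
\II(m^k)\leq I_k:=\beta-k(bt-C'),\qquad 0\leq k\leq N,
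\]
where $C'=C+b^2/(1-s')$. Moreover, $\log m^N=(s'/b+o(1))\beta$, so eventually $m^N\leq|x-y|/4$.

Take $x$ as the origin, and let $V$ be the lattice disc of radius $m^N$. For $0\leq k<N$, let $X_k$ be the variable \eqref{coarseScore} for $\psi=\psi_0$ and $\ell=m^k$, with $V_0$ as small as possible. The cells involved lie in the annulus
\[
(\beta-2)m^k\leq|z|\leq(\beta e^t+2)m^k,
\]
which is contained in $\{m^k<|z|\leq m^{k+1}\}$. Hence the $X_k$ are independent. By \eqref{coarseScore} and Lemma \ref{lemProf},
\[
q_k:=\Var X_k\leq\frac{2\pi I_k}t\Big(1+\frac Ct\Big).
\]
Define
\[
F_0=\rho(g_x)^{-1},\qquad F_{k+1}=H_kF_k,\qquad H_k=\frac{q_k\mathrm{Id}-\dot\rho(X_k)}{q_k+c_\rho}.
\]
Each $F_k$ satisfies the hypothesis of Lemma \ref{lemWard} with $\mathcal K=\{|z|\leq m^k\}$. On this set $\psi_0(\cdot/m^k)=1$, and the set is disjoint from the $k$-th annulus. The lemma and the tower property give $\Pi_V[\dot\rho(X_k)F_k]=-c_\rho\Pi_VF_k$, that is,
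\[
\Pi_VF_{k+1}=\Pi_VF_k.
\]
Furthermore, $\E H_kH_k^*=\E H_k^*H_k=\frac{q_k}{q_k+c_\rho}\mathrm{Id}$.

Construct $F_k'$ in the same way around $y$. The two discs are disjoint and $\rho(\theta)=F_0^*F_0'$. Replacing one factor at a time, we get $\E[\rho(\theta)\mid Y]=\E[F_N^*F_N'\mid Y]$. Jensen's inequality and independence yield
\[
d_\rho^{-1}\E\big|\E[\rho(\theta)\mid Y]\big|^2\leq\prod_{k<N}\Big(\frac{q_k}{q_k+c_\rho}\Big)^2\leq\exp\Big(-(1+o(1))\frac{c_\rho}\pi\sum_{k<N}\frac t{I_k}\Big).
\]
The Riemann sum converges to $b^{-1}\log\frac1{1-s'}$. Let $s'\uparrow\min(s,1)$.
\end{proof}

\section{An efficient estimator}\label{secUpper}
We construct a map that turns a synchronization problem into a synchronization problem on a lattice which is $M$ times coarser. It will be applied on the order of $\sigma^{-2}$ times, so we need its effect on the noise variance to second order.

\subsection{The block step}
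\begin{definition}
A \emph{noise field} is a random family $Z_e\in G$, with $Z_{z'z}=Z_{zz'}^{-1}$, that has two properties. Its law is invariant under the automorphisms of $\Z^2$ and under simultaneous conjugation by $N_G$. Its restrictions to any two edge sets without a common vertex are independent.
\end{definition}

Put $D_e=|Z_e-I_p|$. Let $A_e=\log Z_e\in\g$ if $D_e\leq\delta_0$, and $A_e=0$ otherwise, where $\delta_0>0$ is small and depends only on $G$. The \emph{variance} of the field is
\[
v=\sum_{e'\parallel e}\Cov(A_e,A_{e'}).
\]
The corresponding sum over $e'\perp e$ vanishes, by reflection in the line through $e$.

Suppose that we observe $X_e=g_zZ_eg_{z'}^{-1}$. By the \emph{mean} of a finite, possibly weighted, family in $G$ we understand a point of $G$ nearest to its arithmetic average. Partition $\Z^2$ into blocks $B=Mi+\{0,\dots,M-1\}^2$, and regard them as the vertices of a new copy of $\Z^2$. The block step has three parts.
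\begin{enumerate}
\item For $u\in G^B$ and an inner edge $e$ of $B$, put $r_e(u)=|u_z^{-1}X_eu_{z'}-I_p|$. Choose $u$ to minimize $\sum_er_e(u)^2$ subject to
\begin{equation}\label{constraint}
\sum_er_e(u)\leq\sqrt M\,\min_{\tilde u}\sum_er_e(\tilde u).
\end{equation}
\item For adjacent blocks, let $\bar X_{BB'}$ be the mean of $u_z^{-1}X_{zz'}u_{z'}$ over the $M$ edges from $B$ to $B'$.
\item If $(B,B')$ has direction $\mu$, put $X'_{BB'}=e^{-\zeta_B^\mu}\bar X_{BB'}e^{\zeta_{B'}^\mu}$. The $\zeta_B^\mu$ are independent centred Gaussian vectors in $\g$ with covariance $\gamma v\,\mathrm{Id}$, where $\gamma=(1-M^{-2})/6$.
\end{enumerate}
The constraint \eqref{constraint} protects against rare large errors. The third part removes the leading correlation between consecutive edges.

All ties are broken by maximizing an independent standard Gaussian linear functional over the compact set of candidates. The maximizer is almost surely unique, and the rule commutes in law with linear isometries.

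For the analysis, define new parameters and errors by
\[
g'_B=\mean(u_z^{-1}g_z:z\in B),\qquad w_z=g_z^{-1}u_zg'_B,\qquad Z'_{BB'}=(g'_B)^{-1}X'_{BB'}g'_{B'}.
\]
Then $w$ solves the minimization problem for the data $Z$, and $I_p$ is a mean of $(w_z)_{z\in B}$. Conjugating $\zeta_B^\mu$ by $g'_B$ does not change its law, and after doing so we have
\begin{equation}\label{newNoise}
Z'_{BB'}=e^{-\zeta_B^\mu}\bar Z_{BB'}e^{\zeta_{B'}^\mu},\qquad\bar Z_{BB'}=\mean(w_z^{-1}Z_{zz'}w_{z'}).
\end{equation}
By the tie-breaking rule, the conditional law of $(w,Z')$ given $(g,Z)$ does not depend on $g$. We may thus regard $w|_B$ and $Z'_{BB'}$ as functions of $Z$ and of independent auxiliary variables in $B$ and in $B\cup B'$, respectively. It follows that $Z'$ is again a noise field. We denote its associated quantities by $D',A',v'$.

\begin{lemma}\label{lemRobust}
We always have $|\bar Z_{BB'}-I_p|\leq CM^{-1/2}\sum_{e\subset B\cup B'}D_e$.
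\end{lemma}
\begin{proof}
We have $|\nabla_ew|\leq r_e(u)+D_e$. Taking $\tilde u=g$ in \eqref{constraint} gives
\[
\sum_{e\subset B}|\nabla_ew|\leq2\sqrt M\sum_{e\subset B}D_e.
\]
The distance from the average of $w$ to $I_p$ is at most its distance to any $w_z$. By Lemma \ref{lemLap}(iv), the average of $|w_z-I_p|$ over a side is therefore at most $CM^{-1/2}\sum_{e\subset B}D_e$, and likewise for $B'$. Insert this into \eqref{newNoise}, and note that projecting onto $G$ at most doubles the distance to $I_p$.
\end{proof}

\subsection{The local expansion}
Let $E=(B,B')$ be horizontal; the vertical case is symmetric. The horizontal edges of $B\cup B'$ form $2M-1$ columns. Put $\omega_e^E=\min(j,2M-j)/M^2$ on the $j$-th column, and $\omega_e^E=0$ on all other edges. Then $\omega^E$ is a unit flow from the uniform distribution on $B$ to that on $B'$, and
\begin{equation}\label{weights}
\sum_e\omega_e^E=M,\qquad\sum_{E\parallel e}\omega_e^E=\frac1M.
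\end{equation}
The inner product of $\omega^E$ and $\omega^{E'}$ equals $1-2\gamma$ if $E=E'$, equals $\gamma$ if $E,E'$ are consecutive on a line, and vanishes otherwise.

\begin{lemma}\label{lemExp}
Let $M$ be large. There is $\delta_M>0$ such that, if $D_e\leq\delta_M$ throughout $B\cup B'$, then $\log w$ and $\log\bar Z_E$ are analytic functions of $A$ that vanish at $0$. The linear part of $\log w$ is $\phi=-\Gamma\nabla^*A$ in each block. The homogeneous expansion $\log\bar Z_E=\Phi_1+\Phi_2+\Phi_3+\cdots$ begins with
\[
\Phi_1=\sum_e\omega^E_eA_e,\qquad\Phi_2=\sum_e\omega^E_eU_e,\qquad\text{where }U_e=[A_e+\tfrac12\nabla_e\phi,\bar\phi_e].
\]
\end{lemma}
\begin{proof}
First drop the constraint \eqref{constraint}. A minimizer $w$ with mean $I_p$ has small residuals, so it is close to $I_p$. It satisfies
\begin{equation}\label{normalEq}
\sum_{z'\in B,\,z'\sim z}\pr(w_z^{-1}Z_{zz'}w_{z'})=0\quad(z\in B),\qquad\sum_{z\in B}\pr w_z=0.
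\end{equation}
The left-hand sides in the first group sum to zero. The linearized system is $\nabla^*(A+\nabla\phi)=0$, $\sum_z\phi_z=0$. The implicit function theorem therefore gives a unique analytic solution near $I_p$. The logarithms of its residual matrices $w_z^{-1}Z_ew_{z'}$ on inner edges are $PA+O_M(|A|^2)$.

The norms of the least squares residuals do not change if $Z_e$ is replaced by $\tilde u_z^{-1}Z_e\tilde u_{z'}$. Take for $\tilde u$ a minimizer of the sum of the residuals for the data $Z$, and call the minimum $\varrho$. Then $\varrho\leq C_M\delta_M$. By Lemma \ref{lemLap}(iii), the least squares residuals sum to at most $C\varrho\log M+C_M\varrho^2\leq\sqrt M\varrho$. So the unconstrained minimizers satisfy \eqref{constraint}.

Write $\equiv$ for equality up to terms of degree at least three, and put $\varphi=\log w$. The Baker-Campbell-Hausdorff formula gives
\[
B_e:=\log(w_z^{-1}Z_ew_{z'})\equiv A_e+\nabla_e\varphi+U_e.
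\]
The equation $\sum_e\pr(\bar Z_E^{-1}e^{B_e})=0$, summed over the middle column, shows that $\log\bar Z_E\equiv M^{-1}\sum_eB_e$. By \eqref{normalEq}, the sum of $B_e$ over any other column is $\equiv0$. Hence $\log\bar Z_E\equiv\sum_e\omega^E_eB_e$. Finally, $\sum_e\omega^E_e\nabla_e\varphi$ is the difference of the two block averages of $\varphi$, and this is $\equiv0$ by \eqref{normalEq}.
\end{proof}

We can write $\Phi_2=\sum_{e,e'}\mathsf K_{ee'}[A_e,A_{e'}]$ with a real antisymmetric matrix $\mathsf K$. For jointly stationary invariant families indexed by the horizontal coarse edges, define
\[
\lr{F,F'}=\sum_{E'\parallel E}\Cov(F_E,F'_{E'}).
\]
For all families below, at most three terms of this sum are nonzero.

\begin{lemma}\label{lemGauss}
We have $\|\mathsf K\|_{\rm op}\leq C$ and $|\mathsf K|^2\leq C\log M$. If the $A_e$ are independent standard Gaussian vectors in $\g$, then
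\[
\lr{\Phi_2,\Phi_2}\leq b\log M+C\sqrt{\log M},\qquad|\lr{\Phi_1,\Phi_3}|\leq C.
\]
\end{lemma}
\begin{proof}
\emph{The norms of $\mathsf K$.} On inner edges, $A+\frac12\nabla\phi=PA+\frac12(\mathrm{Id}-P)A$ is a contraction of $A$. By Lemma \ref{lemLap}(i), the map $A\mapsto(\omega^E_e\bar\phi_e)_e$ has operator norm at most $C$ and squared Hilbert-Schmidt norm at most $C\log M$. The middle column contributes
\[
\frac1M\sum_e\big([A_e,\bar\phi_e]-\tfrac12[\phi_z,\phi_{z'}]\big).
\]
The squared Hilbert-Schmidt norm of its kernel is at most $CM^{-2}(\tr\Gamma_\partial+\tr\Gamma_\partial^2)\leq C$. This proves the first claim.

\emph{The quadratic term.} By \eqref{weights} and the independence of the blocks, the part of $\Phi_2$ that comes from inner edges has $\lr{\cdot,\cdot}$-square equal to $M^{-2}\Var H$. Here $H$ is the sum of $U_e$ over the horizontal inner edges of one block. Write $\phi=\sum_n\lambda_n^{-1/2}f_n\xi_n$. The $\xi_n$ are independent standard Gaussian vectors, they are independent of $PA$, and they determine $(\mathrm{Id}-P)A=-\nabla\phi$. With $F\cdot A=\sum_eF(e)A_e$, we have
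\[
H=\sum_n\lambda_n^{-1/2}[PF_n\cdot A,\xi_n]+\frac12\sum_n\lambda_n^{-1/2}[(\mathrm{Id}-P)F_n\cdot A,\xi_n].
\]
The two sums are uncorrelated. By \eqref{bracket}, the first has variance at most $\kappa\sum_n\lambda_n^{-1}|PF_n|^2$. The second has the form $\sum_{n',n}a_{n'n}[\xi_{n'},\xi_n]$, so its variance is at most
\[
2\kappa\sum_{n',n}a_{n'n}^2=\frac\kappa2\sum_n\lambda_n^{-1}|(\mathrm{Id}-P)F_n|^2.
\]
Using $|F_n|\leq1$ and Lemma \ref{lemLap}(ii), we get
\[
M^{-2}\Var H\leq\frac\kappa{2M^2}\sum_n\frac{1+|PF_n|^2}{\lambda_n}\leq b\log M+C.
\]
The middle column has bounded variance, and the bound on $\lr{\Phi_2,\Phi_2}$ follows.

\emph{The cubic term.} Here we use equivariance instead of computing $\Phi_3$. Fix a unit vector $\xi\in\g$, put the origin at the centre of $B\cup B'$, and let $\eta_z=z_1\xi/M$. By \eqref{weights} and Gaussian integration by parts,
\begin{equation}\label{cubicIBP}
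\lr{\Phi_1,\Phi_3}=\E\big\langle d\Phi_3(A)[\nabla\eta],\xi\big\rangle.
\end{equation}
For small $A$, replace $Z_e$ by $e^{-t\eta_z}Z_ee^{t\eta_{z'}}$. To first order in $t$, this changes $w_z$ into $e^{-t\eta_z}w_ze^{t\eta'_B}$ and $\bar Z_E$ into $e^{-t\eta'_B}\bar Z_Ee^{t\eta'_{B'}}$. By \eqref{normalEq}, $\eta'_B$ is determined by
\[
\sum_{z\in B}\pr(w_z\eta'_B-\eta_zw_z)=0.
\]
For constant $\eta$ the solution is $\eta'_B=\eta$. Hence
\[
\eta'_B=-\xi/2+\Omega(B),\qquad\eta'_{B'}=\xi/2+\Omega(B'),
\]
where $\Omega(B)$ and $\Omega(B')$ are the same analytic function of $A|_B$ and of $A|_{B'}$. This function has no constant term. Its linear part is $\Omega_1(B)=\frac1{2M^2}\sum_{z\in B}[\eta_z+\xi/2,\phi_z]$, which has variance at most $CM^{-2}\|\Gamma\|_{\rm op}\leq C$.

Now apply the formula
\[
\frac d{dt}\Big|_{t=0}\log(e^{-t\eta}e^Ae^{t\tilde\eta})=\big(1+\tfrac1{12}\ad_A^2\big)(\tilde\eta-\eta)+\tfrac12[A,\eta+\tilde\eta]+O(|A|^4)
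\]
to each $Z_e$ and to $\bar Z_E$. Comparing the terms of degree two in the chain rule gives the polynomial identity
\begin{multline*}
d\Phi_3(A)[\nabla\eta]+d\Phi_2(A)\big[[A,\bar\eta]\big]+\frac1{12M}\sum_e\omega^E_e\ad_{A_e}^2\xi\\
=\Omega_2(B')-\Omega_2(B)+\tfrac1{12}\ad_{\Phi_1}^2\xi+\tfrac12[\Phi_1,\Omega_1(B)+\Omega_1(B')].
\end{multline*}
Take Gaussian expectations. The second term on the left has mean zero because $\mathsf K_{ee}=0$. The third has bounded mean by \eqref{weights}. On the right, the means of $\Omega_2(B')$ and $\Omega_2(B)$ cancel, and the other two terms have bounded mean. So \eqref{cubicIBP} is bounded.
\end{proof}

\subsection{The growth of the variance}
Given constants $K$ and $K_M$, we call a noise field with variance $v>0$ \emph{regular} if
\begin{itemize}
\item[(R1)] $\|D_e\|_{L^5}\leq K_M\sqrt v$,
\item[(R2)] $|\Cov(A_e,A_{e'})-v\mathbf 1_{e=e'}|\leq v^{5/4}$,
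\item[(R3)] all third moments of the coordinates $\langle A_e,L_a\rangle$ have modulus at most $Kv^2$,
\item[(R4)] all their fourth cumulants have modulus at most $v^{9/4}$.
\end{itemize}

\begin{proposition}\label{propStep}
Choose $K$, $M$ and $K_M$ sufficiently large, in this order, with $K$ depending only on $G$. There is $v_M>0$ such that, if $Z$ is regular and $v\leq v_M$, then $Z'$ is regular and
\[
v/2\leq v'\leq v+b_Mv^2\log M,\qquad b_M=b+C/\sqrt{\log M}.
\]
\end{proposition}
\begin{proof}
\emph{Fifth moments.} For independent nonnegative variables, Rosenthal's inequality \cite{Ros} states that
\[
\Big\|\sum D_e\Big\|_{L^5}\leq C\Big(\sum\E D_e^5\Big)^{1/5}+C\sum\E D_e.
\]
The edges of $B\cup B'$ split into four matchings, and the $D_e$ are independent within each of them. Since $D_e\leq C|A_e|+CD_e^5$, conditions (R1) and (R2) give $\E D_e\leq C\sqrt v$ for $v\leq v_M$. Lemma \ref{lemRobust} now yields
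\[
\|D'_E\|_{L^5}\leq\big(CM^{-1/10}K_M+CM^{3/2}\big)\sqrt v\leq\tfrac12K_M\sqrt v,
\]
if $M$ and then $K_M$ are large. We fix $K_M$ at this point.

\emph{Reduction to polynomials.} By \eqref{newNoise} and Lemma \ref{lemExp}, $A'_E$ is analytic in $(A,\zeta)$ when all the $D_e$ and $|\zeta|$ involved are small. Its first three homogeneous terms are
\[
\Phi_1+\zeta_{B'}-\zeta_B,\qquad\Phi_2+\Psi_2,\qquad\Phi_3+\Psi_3.
\]
Here $\Psi_2$ is a fixed quadratic polynomial in $(\Phi_1,\zeta_B,\zeta_{B'})$, each term of which contains a $\zeta$. Similarly, $\Psi_3$ is a fixed cubic polynomial in these variables plus $\frac12[\Phi_2,\zeta_B+\zeta_{B'}]$.

Consider a product of at most four coordinates of $A'$, and let $D_*$ be the maximum of the $D_e$ and $|\zeta|$ involved. The product differs from its Taylor polynomial of degree four by at most $C_MD_*^5$. For small $D_*$ this is Taylor's theorem, and otherwise it holds because $A'$ is bounded. By (R1), the expected error is $O_M(v^{5/2})$.

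In the expectation of the terms of degree four, (R2) and (R4) allow us to replace the $A_e$ by independent Gaussian vectors of variance $v$, at the cost $O_M(v^{9/4})$. Terms of degree three that contain a $\zeta$ have mean zero.

\emph{The variance.} We expand $v'=\lr{A',A'}$. The differences $\zeta_{B'}-\zeta_B$ telescope, so by \eqref{weights} the terms of degree two give exactly $v$.

The terms of degree three give
\[
2\lr{\Phi_1,\Phi_2}=\frac2M\sum_{e''\parallel E}\sum_{e,e'}\mathsf K_{ee'}\Cov\big(A_{e''},[A_e,A_{e'}]\big).
\]
Only connected triples of edges contribute. They involve $O(M^2)$ pairs $(e,e')$, each with boundedly many $e''$. By (R3) and the Cauchy-Schwarz inequality, the modulus of the sum is at most $CKv^2|\mathsf K|\leq Cv^2\sqrt{\log M}$.

For Gaussian $A$ we have $\Var\Psi_2\leq Cv^2$, $\Var\Phi_2\leq Cv^2\log M$ and $\Var\Psi_3\leq Cv^3\log M$. By Lemma \ref{lemGauss}, the terms of degree four therefore give at most $(b\log M+C\sqrt{\log M})v^2+O_M(v^{9/4})$.

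This proves the upper bound on $v'$. It also shows that $v'=v+O_M(v^2)$, which gives the lower bound and hence (R1) for $Z'$.

\emph{Condition (R2).} If $\Cov(A_e,A_{e'})$ were equal to $v\mathbf 1_{e=e'}$, the linear part of $A'$ would have covariance $v\mathbf 1_{E=E'}$, by the choice of $\gamma$. The deviation $\Cov(A_e,A_{e'})-v\mathbf 1_{e=e'}$ has finite range, and its sum over the $e'$ of either direction is zero. Among the edges near $e$ that are parallel to $E'$, the weights $\omega^{E'}$ oscillate by $O(M^{-2})$, except for $O(M)$ edges $e$ at which they oscillate by $O(M^{-1})$. Since $\omega_e^E\leq1/M$, the deviation contributes at most $CM^{-1}v^{5/4}$. The terms of higher degree contribute $O_M(v^{3/2})$.

\emph{Condition (R3).} In a third moment of $A'$, the terms of degree three involve $O(M^2)$ connected triples with weights at most $M^{-3}$. They contribute at most $CKv^2/M$. Each term of degree four is a product of two linear forms and a centred quadratic form. By Wick's formula and $\|\mathsf K\|_{\rm op}\leq C$, its Gaussian expectation has modulus at most $Cv^2$. The total is at most $(CK/M+C)v^2+O_M(v^{9/4})$, with $C$ independent of $K$ and $M$.

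\emph{Condition (R4).} A fourth cumulant of $A'$ equals that of its linear part up to $O_M(v^{5/2})$. Only connected quadruples of edges contribute to the latter, so it is at most $CM^{-2}v^{9/4}$ in modulus.

These bounds imply (R2), (R3) and (R4) for $Z'$ when $K$ and $M$ are large and $v_M$ is small.
\end{proof}

To start the iteration, let $X_e^{(0)}$ be a point of $G$ nearest to $Y_e$, and put $g^{(0)}=g$. The corresponding noise field has independent edges. With $W_e'=g_z^{-1}W_eg_{z'}$, it satisfies
\[
D_e\leq2\sigma|W_e'|,\qquad A_e=\sigma\pr W'_e+O(\sigma^2|W'_e|^2).
\]
It is therefore regular for small $\sigma$, with variance $v_0=\sigma^2(1+O(\sigma))$. Repeating the block step gives data $X^{(k)}$, parameters $g^{(k)}$ and noise fields $Z^{(k)}$. Their variances $v_k$ depend only on $G,\sigma,M,k$, so the procedure does not require knowledge of $g$.

Assume now that $s<1$, and take $M$ so large that $sb_M/b\leq(1+s)/2$. Let $N\geq0$ be the largest integer with $10M^N\leq|x-y|_\infty$, and put $N=0$ if there is none. From here on, constants may depend on $s$ and on a fixed representation $\rho$. Proposition \ref{propStep} gives $1/v_{k+1}\geq1/v_k-b_M\log M$. By induction, for small $\sigma$ and all $k\leq N$, the field $Z^{(k)}$ is regular and
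\begin{equation}\label{flow}
v_k\leq\frac1{v_0^{-1}-kb_M\log M}\leq C\sigma^2.
\end{equation}
Comparison with an integral yields
\begin{equation}\label{sumv}
\limsup_{\sigma\to0}\ \log M\sum_{k<N}v_k\leq\frac1{b_M}\log\frac1{1-sb_M/b}.
\end{equation}

\subsection{Connecting the scales}
We link consecutive levels through annuli around $x$, so that the errors at distant levels are independent.

\begin{lemma}\label{lemPath}
Let $M$ be large, and let $B\subset\{M\leq|z|_\infty\leq3M\}$ be an $M\times M$ square. There is a random simple path in $\{2\leq|z|_\infty\leq3M\}$ from $(2,0)$ to a uniformly distributed point of $B$ whose mean flow $\vartheta$ satisfies $|\vartheta_e|\leq1$ and
\[
|\vartheta|^2\leq\frac1{2\pi}\log M+C.
\]
\end{lemma}

Let $x_k=\lfloor x/M^k\rfloor$ and $z_k=x_k+(2,0)$, regarded as vertices of level $k$. The vertex $z_{k+1}$ is a block of level-$k$ vertices, and Lemma \ref{lemPath} applies to it when $x_k$ is taken as the origin. Denote the mean flow by $\vartheta_k$. For a path $\mathsf p$, let $X_{\mathsf p}^{(k)}$ be the ordered product of the data along $\mathsf p$. With the weights given by the law of the random path, put
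\[
\hat V_k=\mean\big(X^{(k)}_{\mathsf p}u_{{\rm end}(\mathsf p)}\big).
\]
This statistic estimates $g^{(k)}_{z_k}(g^{(k+1)}_{z_{k+1}})^{-1}$, with error
\[
V_k=(g_{z_k}^{(k)})^{-1}\hat V_k\,g_{z_{k+1}}^{(k+1)}=\mean\big(Z_{\mathsf p}^{(k)}w_{{\rm end}(\mathsf p)}\big).
\]
In the representation described after \eqref{newNoise}, $V_k$ depends only on the original noise and the auxiliary variables located in
\[
\{M^k<|z-x|_\infty\leq4M^{k+1}\}.
\]
Hence the sequence $(V_k)$ is $1$-dependent. Its law is invariant under simultaneous conjugation. For a nontrivial irreducible unitary $\rho$, Schur's lemma therefore gives $\E\rho(V_0\cdots V_{k-1})=a_k\mathrm{Id}$ with $a_k\in\mathbb C$.

\begin{lemma}\label{lemChain}
For fixed large $M$ and $\sigma\to0$,
\[
\Big|a_N-\exp\Big(-\frac{c_\rho}2\sum_{k<N}v_k|\vartheta_k|^2\Big)\Big|\leq\frac C{\sqrt{\log M}}+o(1).
\]
\end{lemma}
\begin{proof}
The endpoint of the path is uniform and $\phi$ has average zero. So the linear part of $\log V_k$ is $N_k=\sum_e\vartheta_{k,e}A_e^{(k)}$. By (R2),
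\[
\Var N_k=v_k|\vartheta_k|^2+O_M(\sigma^{5/2}).
\]
Put $\Delta_k=\rho(V_k)-\mathrm{Id}$, and let $D_*$ be the largest $D_e^{(k)}$ involved. As before, we have $|\Delta_k|\leq C_MD_*$ and $|\Delta_k-\dot\rho(N_k)|\leq C_MD_*^2$. The matrix $\E\Delta_k$ is scalar, so it can be computed from its trace. Expanding to second order and using $\tr\dot\rho=0$, we get
\[
\E\Delta_k=-\frac{c_\rho}2v_k|\vartheta_k|^2\,\mathrm{Id}+O_M(\sigma^{5/2}).
\]
All but boundedly many of the $A_e^{(k)}$ in $N_k$ are independent of $N_{k-1}$, and $|\vartheta_{k,e}|\leq1$. The Cauchy-Schwarz inequality and \eqref{flow} give
\[
|\E\Delta_{k-1}\Delta_k|\leq C\sigma^2\sqrt{\log M}+O_M(\sigma^3).
\]
Write $\rho_k=\rho(V_0\cdots V_{k-1})$, with $\rho_k=\mathrm{Id}$ for $k\leq0$ and $\Delta_k=0$ for $k<0$. Then
\[
\rho_{k+1}-\rho_k=\rho_{k-1}\Delta_k+\rho_{k-2}\Delta_{k-1}\Delta_k+\rho_{k-2}\Delta_{k-2}\Delta_{k-1}\Delta_k.
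\]
In the first two terms, the factor $\rho_{k-1}$, respectively $\rho_{k-2}$, is independent of the rest. The third term has expectation $O_M(\sigma^3)$. Since also $|a_k-a_{k-1}|\leq C_M\sigma$, we obtain
\[
a_{k+1}=a_k\Big(1-\frac{c_\rho}2v_k|\vartheta_k|^2\Big)+O(\sigma^2\sqrt{\log M})+O_M(\sigma^{5/2}).
\]
Iterate this $N\leq C/(\sigma^2\log M)$ times.
\end{proof}

\subsection{Application: the limit of the posterior}
\begin{proof}[End of proof of Theorem \ref{thm2}]
Suppose first that $s<1$. Let
\[
\hat\theta_x=X^{(0)}_{x\to z_0}\hat V_0\cdots\hat V_{N-1},
\]
where the first factor is the product along the two edges from $x$ to $z_0$. Define $\hat\theta_y$, $z_k'$, $V_k'$ and $a_k'$ in the same way at $y$. Put
\[
\hat\theta=\hat\theta_x\,X^{(N)}_{z_N\to z_N'}\,\hat\theta_y^{-1},
\]
where the middle factor is the product along a shortest path of level $N$. This path has $O(M)$ edges.

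The law of $g_x^{-1}\hat\theta g_y$ does not depend on $g$ and is invariant under conjugation. Hence $\hat\theta^{-1}\theta$, which is a conjugate of its inverse, has a law that does not depend on $g$. By (R1) and \eqref{flow},
\[
g_x^{-1}\hat\theta g_y=(V_0\cdots V_{N-1})(V_0'\cdots V_{N-1}')^{-1}+O_M(\sigma)\qquad\text{in }L^1.
\]
The two products are independent, because $10M^N\leq|x-y|_\infty$ when $N\geq1$. Therefore
\[
d_\rho^{-1}\E\tr\rho(\hat\theta^{-1}\theta)=\bar a_Na_N'+O_M(\sigma).
\]
Combine Lemmas \ref{lemPath} and \ref{lemChain} with \eqref{sumv}, and let first $\sigma\to0$ and then $M\to\infty$. There are countably many $\rho$, so by a diagonal argument we may let $M\to\infty$ slowly enough that, for all of them,
\begin{equation}\label{achieve}
\liminf\ d_\rho^{-1}\operatorname{Re}\E\tr\rho(\hat\theta^{-1}\theta)\geq\lambda_\rho:=e^{-c_\rho\tau(s)/2}.
\end{equation}
If $s\geq1$, let $\hat\theta$ be an independent Haar variable. Then \eqref{achieve} holds with $\lambda_\rho=0$.

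In both cases, work under the Haar prior and put
\[
H_\rho=\E[\rho(\hat\theta^{-1}\theta)\mid Y,\hat\theta]=\rho(\hat\theta)^{-1}\E[\rho(\theta)\mid Y].
\]
Proposition \ref{propLower} gives $\limsup\E|H_\rho|^2\leq d_\rho\lambda_\rho^2$. Together with \eqref{achieve}, this shows that
\[
\E|H_\rho-\lambda_\rho\mathrm{Id}|^2=\E|H_\rho|^2-2\lambda_\rho\operatorname{Re}\E\tr H_\rho+d_\rho\lambda_\rho^2\longrightarrow0.
\]
Since $\lambda_\rho\mathrm{Id}=\int\rho\,d\mu_{\tau(s)}$, the Peter-Weyl theorem gives (ii). Taking expectations gives the convergence in (i).
\end{proof}

\appendix
\section{Additional proofs}

\begin{proof}[Proof of Lemma \ref{lemLap}]
Use the coordinates $z_1,z_2\in\{\frac12,\dots,M-\frac12\}$. For $n\in\{0,\dots,M-1\}^2\setminus\{0\}$, put $k=\pi n/M$ and $s_\mu=2\sin(k_\mu/2)$. Then $f_n$ is proportional to $\cos(k_1z_1)\cos(k_2z_2)$, and $\lambda_n=s_1^2+s_2^2\asymp|n|^2/M^2$.

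(i) The bound on $\|\Gamma\|_{\rm op}$ is immediate. Since $\lambda_n^{-1}=|k|^{-2}+O(1)$,
\begin{equation}\label{trace}
\tr\Gamma=M^2\Big(\frac1{2\pi}\log M+O(1)\Big).
\end{equation}
The matrix $\Gamma_\partial$ is diagonal in the one-dimensional cosine basis. Its eigenvalues are at most $\frac2M\sum_{n_1}\lambda_n^{-1}\leq CM/(1+n_2)$, which gives the remaining bounds.

(ii) The indices with $n_1n_2=0$ contribute $O(M^2)$. For the other indices, let $\chi=\frac2M\sin(k_1z_1)\cos(k_2z_2)$. Evaluate edge functions at midpoints. Let $h_1=\frac2M\cos(k_1z_1)\cos(k_2z_2)$ on horizontal edges and $h_2=\frac2M\sin(k_1z_1)\sin(k_2z_2)$ on vertical edges, each extended by zero. Then $|h_1|,|h_2|\leq1$, and
\[
F_n=\cos(k_1/2)h_1,\qquad\nabla\chi=s_1h_1-s_2h_2.
\]
Since $P\nabla\chi=0$,
\[
|PF_n|^2\leq\min_{c\in\R}\big((\cos(k_1/2)-cs_1)^2+c^2s_2^2\big)\leq s_2^2/\lambda_n.
\]
By symmetry, $\sum_ns_2^2/\lambda_n^2=\frac12\tr\Gamma$. The sum in (ii) is thus at most $\frac32\tr\Gamma+O(M^2)$, and \eqref{trace} applies.

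(iii) By even reflection, it suffices to bound $\nabla\Gamma\nabla^*$ on the torus $(\Z/2M\Z)^2$. There, each entry of this operator is a convolution with a kernel $\mathsf k$. Its Fourier multiplier is $d_\mu\bar d_\nu/|d|^2$, where $d_\mu=e^{i\pi n_\mu/M}-1$, and is zero at $n=0$. The multiplier is bounded by one, and its differences between neighbouring indices are $O(1/(1+|n|))$. Parseval's identity gives $\sum_z(1+|z|^2)|\mathsf k(z)|^2\leq C\log M$. By the Cauchy-Schwarz inequality, $\sum_z|\mathsf k(z)|\leq C\log M$.

(iv) Join each ordered pair of vertices by a horizontal segment followed by a vertical one. Each edge is used at most $M^3$ times, so $\sum_z|f_z-f_B|\leq M\sum_e|\nabla_ef|$. For $z$ on a vertical side, $|f_z-f_B|$ is at most the variation of $f$ along the row of $z$ plus the average of $|f-f_B|$ over that row. Sum over the rows. Horizontal sides are treated in the same way.
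\end{proof}

\begin{proof}[Proof of Lemma \ref{lemProf}]
Choose a smooth function $f$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[t,\infty)$, and is affine with slope $-a$ on $[1,t-1]$. We can arrange that $a=1/t+O(t^{-2})$ and that the first three derivatives of $f$ are $O(1/t)$. Identify $\R^2$ with $\mathbb C$ by a rotation that sends $n$ to $1$. With $u=\log(|z|/\beta)$, put
\[
\psi_0=f(u),\qquad\psi=\psi_1+i\psi_2=f(u)-\tfrac16f'(u)\,z/\bar z.
\]
These functions are even and satisfy the stated derivative bounds. Those bounds allow us to replace the lattice sums by integrals, which are rotation invariant, and to restrict the integrals to $1\leq u\leq t-1$. The total error is $O(t^{-2})$.

In this region $|\nabla\psi_0|^2=a^2/|z|^2$, which gives the first claim. For the second, we have
\[
\frac12\sum_{\mu,\nu}(\partial_\mu\psi_\nu+\partial_\nu\psi_\mu)^2=4(\operatorname{Re}\partial_z\psi)^2+4|\partial_{\bar z}\psi|^2,
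\]
where
\[
\partial_z\psi=a\Big(-\frac1{2z}+\frac1{6\bar z}\Big),\qquad\partial_{\bar z}\psi=-a\Big(\frac1{2\bar z}+\frac z{6\bar z^2}\Big).
\]
The average over a circle is $(\frac29+\frac{10}9)a^2/|z|^2=\frac43a^2/|z|^2$. The integral is therefore $\frac{8\pi}3a^2(t-2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemPath}]
Assign to each edge in $\{|z|_\infty\leq3M\}$ the signed angle under which its dual edge is seen from the origin, divided by $2\pi$. For an edge at $z\neq 0$ in direction $\mu$, this equals $z_\mu/(2\pi|z|^2)+O(|z|^{-2})$. We obtain a unit flow of energy $\frac1{2\pi}\log M+O(1)$ from the origin to a probability measure on the boundary whose atoms are $O(1/M)$.

Delete the edges that meet $\{|z|_\infty\leq1\}$, and reroute along $\{|z|_\infty=2\}$ so that the source becomes $(2,0)$. Next add a flow in the annulus $\{M\leq|z|_\infty\leq3M\}$ from the boundary measure to the uniform measure on $B$. The $\ell^2$ Poincar\'e and trace inequalities for this annulus show, by duality, that the added flow can be chosen with bounded energy. The first flow also has bounded energy there, so both changes alter the total energy by $O(1)$.

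Among the flows in $\{2\leq|z|_\infty\leq3M\}$ with this source and these sinks, the one of least energy is a gradient, by Thomson's principle. It has no directed cycles, and is therefore the mean flow of a random simple path with the required endpoints (see \cite[Chapters 2 and 3]{LP}).
\end{proof}

\end{document}
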